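# Polynomial-Time Trade-offs for Robust Multi-Submodular Cover with Any Number of Removals

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Robust Multi-Submodular Cover for Fairness (MinRF) asks for a smallest subset of $n$ elements that keeps each of $m$ monotone submodular functions at its threshold after any $r$ removals. Its published approximation algorithm takes time exponential in $r$. We study what polynomial time achieves in the value-oracle model when $r$ is unrestricted.

Our main algorithm takes a size $K$ and returns at most $K$ elements whose expected relative shortfall, averaged over the functions, is at most $3\,OPT/K$. Each function faces its own worst removal, yet the bound has no further dependence on $m$, $n$ or $r$. Given a bound $k\ge OPT$, it follows that $O(k/(\alpha\delta))$ elements keep all but a $\delta$ fraction of the functions within a factor $1-\alpha$ of their thresholds, with probability $2/3$. For fixed $\alpha\le 1/2$ and any $\delta\ge 1/m$, improving this size by more than a constant factor takes $2^{\Omega(r)}$ queries.

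We also find a sharp threshold when no bound $k$ is given and every function must stay within $1-\alpha$ after $\rho r$ removals. For fixed $\rho<\alpha$, ratio $\ln m+O(1)$ is achievable in polynomial time. For fixed $\rho>\alpha$, ratio $o(n/r)$ takes $2^{\Omega(r)}$ queries.

## 1 Introduction

Submodular cover is the task of reaching a prescribed value of a monotone submodular function with few elements. Nguyen and Thai (2021) added two requirements to it. The chosen set must serve several groups, each with its own function, and it must keep doing so when some elements fail. Two applications motivate their model.

**Information propagation.** A set of seed users should reach a given share of every community, even if some seeds do not pass the message on.

**Recommendation.** A list of items should satisfy every user who shares it, even if some items turn out to be unsuitable.

**Definition 1** (MinRF; Nguyen and Thai 2021). The input is a set $V$ of $n$ elements, value oracles for monotone submodular functions $f_1,\dots,f_m:2^V\to\mathbb R_{\ge0}$, thresholds $T_i>0$, and an integer $r\ge0$. The goal is a smallest $S\subseteq V$ with $f_i(S\setminus X)\ge T_i$ whenever $i\in[m]$ and $|X|\le r$.

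Write $OPT$ for the minimum size, and call each index $i$ a *group*. With thresholds relaxed to $(1-\alpha)T_i$, Nguyen and Thai obtain ratio $O(r\ln(m/\alpha)+r^2\ln n)$. Their algorithm enumerates removal sets, so it is polynomial only for fixed $r$.

There are two obstacles for large $r$. First, the value of a set after its worst removal is not submodular, and it cannot be estimated well with polynomially many queries. Second, the usual reduction from many functions to their sum fails. Suppose each group relies on a single private element and $1\le r\ll m$. Then $r$ removals barely affect the sum, although no group is protected.

**Contribution.** We give algorithms whose running time is polynomial in $n$ and $m$ for every $r$. To our knowledge, they are the first such algorithms for MinRF with approximation guarantees.

The main result, Theorem 4, finds a random set $S$ of at most $K$ elements that competes with any fixed set $O$. On average over the groups, $S$ trails $O$ by at most a $3|O|/K$ fraction of the threshold in expectation. This holds even if each group is evaluated at its least favorable number of removals. The algorithm is not told $r$ and never tests robustness. Instead, each group assigns efficiently computable prices to the elements, and we prove that the price of $O$ bounds how much more robust $O$ can be than $S$.

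The table lists the consequences and the matching lower bounds. The parameters $\alpha,\rho$ are fixed, and the last two rows assume $\alpha\le1/2$ and $\delta\ge1/m$. In every row, $OPT$ refers to $r$ removals and exact thresholds.

| Who must reach $(1-\alpha)T_i$ | Removals | $k\ge OPT$ given? | Polynomial time | Lower bound |
|---|---|---|---|---|
| all groups | $\rho r$, $\rho<\alpha$ | no | ratio $\ln m+O(1)$ | ratio $(1-\epsilon)\ln m$ |
| all groups | $\rho r$, $\rho>\alpha$ | no | ratio $n/r$ (trivial) | ratio $\Omega(n/r)$ |
| all groups | $r$ | yes | size $mk/\alpha$ | size $mk/(96\alpha)$ |
| more than $(1-\delta)m$ groups | $r$ | yes | size $\lceil 9k/(\alpha\delta)\rceil$, randomized | size $k/(96\alpha\delta)$ |

The first lower bound is the NP-hardness of set cover, as noted by Nguyen and Thai. The other three are proved here and apply to randomized algorithms making $2^{o(r)}$ queries.

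## 2 Preliminaries

### 2.1 Related Work

For $r=0$, greedy selection on a sum of truncated functions gives a logarithmic ratio (Wolsey 1982; Krause et al. 2008). Bajpai, Chekuri and Kulkarni (2025) give sharper bicriteria bounds for fixed $m$.

Robust submodular maximization protects one function against removals (Orlin, Schulz and Udwani 2018; Bogunovic et al. 2017). Deletion-robust summaries use extra elements to retain a constant fraction of one function's optimum (Mitrović et al. 2017; Zhang, Tatti and Gionis 2022). Applied to $\sum_i f_i$, these methods handle only a removal set common to all groups.

Our main guarantee is modeled on *stable lotteries* in committee selection (Cheng et al. 2019). Jiang, Munagala and Wang (2020) prove that approximately stable lotteries exist for arbitrary monotone preferences. For a given $r$, this already implies that a lottery like ours exists. Their algorithm, however, enumerates competing committees and asks voters to compare them, and neither step is efficient here. We borrow from this work the combination of multiplicative weights with sampling from the opponent's distribution. Personal prices are also a known way to certify fairness (Fain, Goel and Munagala 2016). The new ingredient is the comparison inequality for robust values in Lemma 2.

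Our lower bounds adapt the hidden-set construction of Svitkina and Fleischer (2011). They show that monotone submodular minimization under a cardinality lower bound, which is the task of finding a worst removal, has no $o(\sqrt{n/\ln n})$-approximation with polynomially many queries.

### 2.2 Definitions & Complexity

Replace $f_i$ by $\min(f_i/T_i,1)$, so that all values lie in $[0,1]$ and all thresholds equal $1$. Write $f(A\mid B)=f(A\cup B)-f(B)$, which is nonincreasing in $B$. For a vector $y$, write $y(A)=\sum_{e\in A}y_e$. Arithmetic operations and oracle calls have unit cost. For a feasible instance, $S^*$ is an optimal solution.

**Definition 2.** The *robust value* of $A$ for group $i$ under $t$ removals is
$$R_i(A,t)=\min_{|X|\le t}f_i(A\setminus X).$$
The set $A$ is *$(t,\alpha)$-robust* if $R_i(A,t)\ge1-\alpha$ for all $i$. The *loss* of $S$ against $O$ is
$$\ell_i(S,O)=\max_{t\ge0}\big(R_i(O,t)-R_i(S,t)\big).$$

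Taking $t=n$ shows that the loss is nonnegative. It is at most $1$ and does not increase when $S$ grows. The *shortfall* $1-R_i(S,r)$ of group $i$ is at most $\ell_i(S,S^*)$.

We bound the loss by turning a removal from $S$ into a removal from $O$.

**Lemma 1.** *Suppose that for every $X\subseteq S$ there is $Z\subseteq O\setminus S$ with*
$$|Z|\le|X\setminus O|\quad\text{and}\quad f_i\big(O\setminus(S\cup Z)\mid S\setminus X\big)\le\eta .$$
*Then $\ell_i(S,O)\le\eta$.*

*Proof.* Fix $t$ and let $X\subseteq S$ attain $R_i(S,t)$. The set $X'=(X\cap O)\cup Z$ has at most $t$ elements, and $O\setminus X'\subseteq(S\setminus X)\cup(O\setminus(S\cup Z))$. Hence $R_i(O,t)\le f_i(O\setminus X')\le f_i(S\setminus X)+\eta$. ∎

We use four standard facts.

**(F1)** A submodular function can be minimized in strongly polynomial time (Schrijver 2000).

**(F2)** If $F$ is submodular and $W$ is fixed, then $A\mapsto\min_{U\subseteq W}F(A\cup U)$ is submodular on the sets disjoint from $W$. This follows by applying submodularity to two minimizers.

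**(F3)** If $f$ is monotone submodular and $\lambda\ge0$, then so is the *capped function*
$$f^\lambda(A)=\min_{U\subseteq A}\big(f(U)+\lambda|A\setminus U|\big)$$
(Edmonds 1970). It satisfies $f^\lambda\le f$ and can be evaluated by (F1).

**(F4)** Let $f$ be monotone submodular with $f(\emptyset)=0$, and let $W\subseteq V$. Let $y^W$ be the point of minimum Euclidean norm in
$$\{y\in\mathbb R^W:\ y(W)=f(W),\ y(A)\le f(A)\text{ for all }A\subseteq W\}.$$
Then $y^W\ge0$, and each level set $L=\{e:y^W_e\le\lambda\}$ satisfies $y^W(L)=f(L)$. The point $y^W$ can be computed with polynomially many submodular minimizations (Fujishige 1980).

The next two theorems give the limits of efficient algorithms. Their proofs are in the Appendix. In both, $0<\alpha<\rho\le1$ are fixed, $\beta=\min(\rho,2\alpha)$, the constant $c>0$ depends only on $\alpha$ and $\rho$, and $r$ is sufficiently large in terms of $\alpha$ and $\rho$.

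**Theorem 1.** *Let $m\ge1$, $\delta\in[1/m,1]$ and $k\ge r/c$. No randomized algorithm making at most $e^{cr}$ queries can, on every instance with $OPT\le k$, return with probability at least $2/3$ a set $S$ such that*
$$|S|\le\frac{\beta-\alpha}{24\beta^2}\cdot\frac k\delta$$
*and fewer than $\delta m$ groups have $R_i(S,\rho r)<1-\alpha$. This holds even if $k$ is given. When $\rho\ge2\alpha$, the size bound equals $k/(96\alpha\delta)$.*

**Theorem 2.** *Let $m=1$ and $n\ge r/c$. No randomized algorithm making at most $e^{cr}$ queries can, on every feasible instance, return with probability at least $2/3$ a $(\rho r,\alpha)$-robust set of size at most $(cn/r)\,OPT$.*

If $OPT>0$ then $OPT\ge r+1$, so returning $V$ matches Theorem 2 up to a constant factor. An efficient algorithm must therefore protect against fewer removals or be told how many elements to use. We treat these options in turn.

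## 3 Algorithm when $\rho<\alpha$

This case is a short consequence of (F3). We charge the adversary $1/(r+1)$ per removal and run the classical greedy algorithm on the capped functions.

> **Algorithm 1: CapGr**
>
> **Input:** $V,\{f_i\},r,\epsilon$
>
> 1. Let $G=\sum_i f_i^{\lambda}$ with $\lambda=1/(r+1)$.
> 2. If $G(V)<m$, report that the instance is infeasible.
> 3. Set $S=\emptyset$. While $G(S)<m-\epsilon$, add an element $e\notin S$ maximizing $G(\{e\}\mid S)$.
>
> **Return** $S$.

**Theorem 3.** *Let $\epsilon\in(0,1)$. In time polynomial in $n$ and $m$, CapGr either correctly reports infeasibility or returns $S$ with*
$$f_i(S\setminus X)\ge1-\epsilon-\frac{|X|}{r+1}\qquad\text{for all } i\in[m],\ X\subseteq V.$$
*On a feasible instance, $|S|\le\lceil OPT\ln(m/\epsilon)\rceil$.*

*Proof.* Suppose $S^*$ exists. For $X\subseteq S^*$, either $|X|\le r$ and $f_i(S^*\setminus X)=1$, or $\lambda|X|\ge1$. Thus $f_i^\lambda(S^*)=1$ and $G(S^*)=m$, which justifies Step 2.

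If $G(V)=m$, the loop ends within $n$ iterations. At that point $f_i^\lambda(S)\ge1-\epsilon$ for every $i$, and the displayed inequality follows from the definition of $f_i^\lambda$.

On a feasible instance, $m-G(S)\le\sum_{e\in S^*}G(\{e\}\mid S)$ throughout the loop. Each iteration therefore multiplies $m-G(S)$ by at most $1-1/OPT$, which gives the size bound. ∎

With $\epsilon=\alpha-\rho$, the output is $(\rho r,\alpha)$-robust and the ratio is at most $1+\ln(m/(\alpha-\rho))$. Together with Theorem 2, this places the threshold at $\rho=\alpha$.

## 4 Algorithms when $\rho=1$

We now protect against all $r$ removals. Losses and marginal values do not change when a constant is subtracted from $f_i$. When constructing sets and bounding losses, we therefore assume $f_i(\emptyset)=0$. We also assume that the size $K$ is an integer with $1\le K<n$, since $V$ has loss zero.

### 4.1 Randomized algorithm (PriceLot)

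For a set $W$, define group $i$'s *price* of an element $e\in V$ by
$$p_i(e,W)=y^{W\cup\{e\}}_e\in[0,1],$$
where the vector on the right is given by (F4) for $f_i$. In words, the group divides the value of $W\cup\{e\}$ among its elements as evenly as $f_i$ permits, and the price is the share of $e$.

The following lemma compares robust values without computing either of them.

**Lemma 2.** *Let $S=B\cup W$ with $B\cap W=\emptyset$. For every $i$ and every $O\subseteq V$,*
$$\ell_i(S,O)\le\sum_{e\in O\setminus B}p_i(e,W).$$

*Proof.* Write $f=f_i$ and $p_e=p_i(e,W)$, so that $p$ agrees with $y^W$ on $W$.

Suppose that $y\in\mathbb R^W$ satisfies $y(A)\le f(A)$ for all $A\subseteq W$, and let $\lambda\ge 0$. For every $U\subseteq W$ we have $\sum_{e\in W}\min(y_e,\lambda)\le f(U)+\lambda|W\setminus U|$. By (F4), equality holds when $y=y^W$ and $U$ is its level set at $\lambda$. Hence
$$\sum_{e\in W}\min(y_e,\lambda)\ \le\ f^\lambda(W)\ =\ \sum_{e\in W}\min(p_e,\lambda). \tag{1}$$

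We verify the hypothesis of Lemma 1. Fix $X\subseteq S$, and put
$$Q=O\setminus S,\qquad j=|(X\cap W)\setminus O|.$$
If $|Q|\le j$, take $Z=Q$; the marginal value in Lemma 1 is then zero. Otherwise let $Z$ consist of $j$ highest-priced elements of $Q$, and put
$$P=Q\setminus Z,\qquad\lambda=\max_{e\in P}p_e.$$
Then $\lambda j\le p(Z)$.

For $A\subseteq V\setminus W$, define
$$h(A)=\min_{U\subseteq W}\big(f(U\cup A)+\lambda|W\setminus U|\big).$$
This function is submodular by (F2), and $h(\emptyset)=f^\lambda(W)$.

Consider $o\in P$ and let $y'=y^{W\cup\{o\}}$. Since $y'_o=p_o\le\lambda$, the level set $L=\{e:y'_e\le\lambda\}$ contains $o$. Using (F4), and then (1) for the restriction of $y'$ to $W$, we get
$$h(\{o\})\le f(L)+\lambda|W\setminus L|=p_o+\sum_{e\in W}\min(y'_e,\lambda)\le p_o+h(\emptyset).$$
By submodularity, $h(P)\le h(\emptyset)+p(P)$.

Let $U\subseteq W$ attain $h(P)$. Substituting (1) for $h(\emptyset)$ gives
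$$
\begin{aligned}
f(U\cup P)&\le p(P)+\sum_{e\in W}\min(p_e,\lambda)-\lambda|W\setminus U|\\
&\le p(P)+\sum_{e\in U}\min(p_e,\lambda)\\
&\le p(P)+f(U\setminus X)+p(O\cap W)+\lambda j .
\end{aligned}
$$
The last step splits $U$ into three parts. The part $U\setminus X$ contributes at most $y^W(U\setminus X)\le f(U\setminus X)$. The part $U\cap X\cap O$ contributes at most $p(O\cap W)$. The remaining part has at most $j$ elements.

Since $U\setminus X\subseteq S\setminus X$, we conclude that
$$f(P\mid S\setminus X)\le f(U\cup P)-f(U\setminus X)\le p(P)+p(O\cap W)+p(Z)=p(O\setminus B).$$
Lemma 1 completes the proof. ∎

The bound is linear in $O$. To compete with all sets $O$, it is thus enough to make the expected average price of each single element small. PriceLot does this by multiplicative weights: expensive elements become more likely to be selected. An element selected with certainty is placed in $B$, where Lemma 2 does not charge for it.

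> **Algorithm 2: PriceLot**
>
> **Input:** $V,\{f_i\},K$
>
> 1. Set $w_e=1$ for all $e\in V$, and $J=\lceil5K\ln n\rceil$.
> 2. For $s=1,\dots,J$:
>    - Let $q^s=w/w(V)$ and $B=\{e:Kq^s_e\ge1\}$.
>    - Form $W\subseteq V\setminus B$ by taking each $e$ independently with probability $Kq^s_e$. Redraw until $|B\cup W|\le K$.
>    - Set $S_s=B\cup W$.
>    - Set $\pi^s_e=0$ for $e\in B$, and $\pi^s_e=\frac1m\sum_ip_i(e,W)$ for $e\notin B$.
>    - Multiply each $w_e$ by $1+\pi^s_e/2$.
>
> **Return** $S_s$ for a uniformly random $s\in[J]$.

**Lemma 3.** *Conditioned on the earlier rounds, each draw in round $s$ is accepted with probability at least $1/2$, and $\mathrm E\langle q^s,\pi^s\rangle\le2/K$.*

*Proof.* Consider one draw, before the size test. The size $|B\cup W|$ is a sum of independent Bernoulli variables with mean $\sum_e\min(1,Kq^s_e)\le K$. If such a sum has an integer mean, that mean is a median (Jogdeo and Samuels 1968). Adding variables to raise the mean to $K$ shows that $\Pr[|B\cup W|\le K]\ge1/2$.

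The price $p_i(e,W)$ depends only on $W\setminus\{e\}$, so it is independent of the event $e\in W$. Therefore
$$\sum_{e\notin B}Kq^s_e\,\mathrm E[p_i(e,W)]=\mathrm E\sum_{e\in W}p_i(e,W)=\mathrm E[f_i(W)]\le1 .$$
Average over $i$ and divide by $K$. Prices are nonnegative, so conditioning on acceptance at most doubles the expectation. ∎

**Theorem 4.** *Let $f_1,\dots,f_m:2^V\to[0,1]$ be monotone submodular. In expected time polynomial in $n$ and $m$, PriceLot returns a set $S$ with $|S|\le K$ such that, for every fixed $O\subseteq V$,*
$$\mathrm E\left[\frac1m\sum_{i=1}^m\ \max_{t\ge0}\big(R_i(O,t)-R_i(S,t)\big)\right]\le\frac{3|O|}{K}.$$

*Proof.* Each round computes at most $mn$ prices, so the running time follows from (F4) and Lemma 3.

Round $s$ multiplies $w(V)$ by $1+\langle q^s,\pi^s\rangle/2$. Also, $\ln(1+x/2)\ge x\ln(3/2)\ge\frac25x$ for $x\in[0,1]$. Comparing the final values of $w_e$ and $w(V)$ gives, for every $e$,
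$$\frac25\sum_{s}\pi^s_e\le\ln n+\frac12\sum_s\langle q^s,\pi^s\rangle .$$
Taking expectations and applying Lemma 3,
$$\mathrm E\Big[\frac1J\sum_s\pi^s_e\Big]\le\frac52\Big(\frac{\ln n}{J}+\frac1K\Big)\le\frac3K .$$
By Lemma 2, $\frac1m\sum_i\ell_i(S_s,O)\le\pi^s(O)$ in every round. Averaging over $s$ and summing the last display over $e\in O$ proves the claim. ∎

**Corollary 1.** *On a feasible MinRF instance with any $r$, the expected average shortfall of PriceLot is at most $3\,OPT/K$. If $k\ge OPT$, $\alpha,\delta\in(0,1]$ and $K=\lceil9k/(\alpha\delta)\rceil$, then with probability at least $2/3$, fewer than $\delta m$ groups have $R_i(S,r)<1-\alpha$.*

*Proof.* Take $O=S^*$ in Theorem 4. For the stated $K$, Markov's inequality shows that the average shortfall is at most $\alpha\delta$ with probability at least $2/3$. In that event, fewer than $\delta m$ shortfalls exceed $\alpha$. ∎

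By Theorem 1, this size is optimal up to an absolute constant for each fixed $\alpha\le1/2$ and all $\delta\ge1/m$.

Theorem 4 also gives a fairness guarantee on infeasible instances. Suppose that some collection of $\sigma m$ groups could be fully protected by $k$ elements, each group against its own number of removals. Taking those elements as $O$ shows that the expected average shortfall within the collection is at most $3k/(\sigma K)$, whatever the other groups require.

### 4.2 Deterministic algorithm (Pack)

At the cost of a factor $O(\log K)$, one deterministic set competes with all sets $O$ at once. We use the following subroutine.

> **Algorithm 3: Pack**
>
> **Input:** a monotone submodular $G$ with $G(\emptyset)=0$, and $\mu>0$
>
> 1. Set $I=\emptyset$.
> 2. For each $e\in V$, add $e$ to $I$ if $G(A)\ge\mu|A|$ for all $A\subseteq I\cup\{e\}$.
>
> **Return** $I$.

Each test is one submodular minimization.

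**Lemma 4.** *The output satisfies $|I|\le G(V)/\mu$. For all $Q\subseteq V\setminus I$ and $X\subseteq I$,*
$$G(Q\mid I\setminus X)\le\mu(|Q|+|X|).$$

*Proof.* Every $A\subseteq I$ has $G(A)\ge\mu|A|$, which gives the size bound.

The function $h(A)=\min_{U\subseteq I}(G(U\cup A)-\mu|U|)$ is submodular on $V\setminus I$ by (F2), and $h(\emptyset)=0$. Each $e\notin I$ failed its test on a set containing $e$, so $h(\{e\})<\mu$. Hence $h(Q)\le\mu|Q|$, and some $U\subseteq I$ has $G(U\cup Q)\le\mu(|U|+|Q|)$. Therefore
$$G(Q\mid I\setminus X)\le G(U\cup Q)-G(U\setminus X)\le\mu(|U|+|Q|)-\mu(|U|-|X|).\qquad∎$$

**Theorem 5.** *Each of the following can be computed deterministically in time polynomial in $n$ and $m$.*

*(a) Given $k\ge OPT$ and $\alpha\in(0,1]$, an $(r,\alpha)$-robust set of size at most $mk/\alpha$.*

*(b) Given $K$, a set $S$ with $|S|\le K$ such that, simultaneously for all $O\subseteq V$,*
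$$\frac1m\sum_i\ell_i(S,O)\le\big(3\lceil\log_2K\rceil+4\big)\frac{|O|}K .$$

*Proof of (a).* Assume $k>0$, since otherwise the empty set suffices. Let $I_i=\mathrm{Pack}(f_i,\alpha/k)$, so $|I_i|\le k/\alpha$. Put $Q=S^*\setminus I_i$.

Given $X\subseteq I_i$, let $Z$ be any $\min(|Q|,|X\setminus S^*|)$ elements of $Q$. Either $Z=Q$, or
$$|Q\setminus Z|+|X|=|Q|+|X\cap S^*|\le k.$$
In both cases $f_i(Q\setminus Z\mid I_i\setminus X)\le\alpha$, using Lemma 4 in the second. Lemma 1 gives $\ell_i(I_i,S^*)\le\alpha$. Thus $\bigcup_iI_i$ is $(r,\alpha)$-robust.

*Proof of (b).* Let $d=\lceil\log_2K\rceil$ and $\Lambda=\{1,\frac12,\dots,2^{-d}\}$. Set
$$G=\frac1m\sum_i\sum_{\lambda\in\Lambda}f_i^\lambda,\qquad S=\mathrm{Pack}\Big(G,\frac{d+1}K\Big).$$
Since $G(V)\le d+1$, we have $|S|\le K$.

Fix $O$. Put $Q=O\setminus S$, $W=S\setminus O$ and $\gamma_i=\max_{\lambda\in\Lambda}f_i^\lambda(Q\mid W)$. Lemma 4, with removal set $S\cap O$, gives
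$$\frac1m\sum_i\gamma_i\le G(Q\mid W)\le(d+1)\frac{|O|}K .$$
It remains to show that $\ell_i(S,O)\le3\gamma_i+|O|/K$. Drop the index $i$, and assume $\gamma<1$, since the bound is otherwise trivial.

We again use Lemma 1. Fix $X\subseteq S$ and put $j=|X\cap W|=|X\setminus O|$. If $j\ge|Q|$, take $Z=Q$. Otherwise let $\lambda$ be the smallest member of $\Lambda$ with $\lambda(j+1)>\gamma$. Either $\lambda=2^{-d}\le1/K$ or $\lambda(j+1)\le2\gamma$. In both cases $\lambda j\le2\gamma+|O|/K$.

Let $U$ attain $f^\lambda(W\cup Q)$, and set $Z=Q\setminus U$. For any $Y\subseteq W$,
$$f(U)+\lambda|W\setminus U|+\lambda|Z|\le\gamma+f^\lambda(W)\le\gamma+f\big((U\cap W)\setminus Y\big)+\lambda|W\setminus U|+\lambda|Y|.$$
Taking $Y=\emptyset$ gives $\lambda|Z|\le\gamma$, so $|Z|\le j$. Taking $Y=X\cap W$ gives
$$f(Q\setminus Z\mid S\setminus X)\le f(U)-f\big((U\cap W)\setminus X\big)\le\gamma+\lambda j\le3\gamma+|O|/K .\qquad∎$$

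## 5 Conclusion

MinRF admits polynomial-time guarantees for every number of removals, although robustness cannot be tested efficiently. Given a bound $k\ge OPT$, protecting all but a $\delta$ fraction of the groups takes $\Theta(k/(\alpha\delta))$ elements in the worst case, for fixed $\alpha\le1/2$ and $\delta\ge1/m$. Without such a bound, the best ratio for protecting all groups against $\rho r$ removals jumps from logarithmic to trivial as $\rho$ passes $\alpha$.

We have not optimized running times, and all three algorithms rely on submodular minimization. It remains open whether the factor $\log K$ in Theorem 5(b) can be removed.

## Appendix: Query Lower Bounds for MinRF

### A.1 The instances

In both proofs, a small shared block appears to protect every group. For one hidden class of groups it does not, and the elements that repair this cannot be identified with few queries.

Set
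$$\Delta=\frac{\beta-\alpha}3,\qquad v=\alpha+\Delta,\qquad\theta=\alpha+2\Delta,\qquad a=\Big\lfloor\frac{\Delta r}2\Big\rfloor,\qquad c=\frac{\Delta^3}{16}.$$
Then $\theta+\Delta=\beta\le\rho$. Below, $o(1)$ refers to $r\to\infty$ and is uniform in all parameters other than $\alpha$ and $\rho$.

Let $b\ge1$ and $N\ge10r/\Delta$ be integers. The ground set is the disjoint union of a block $D$ of size $r+a$ and blocks $E_1,\dots,E_b$ of size $N$. The groups are divided into $b$ classes. Define
$$u_j(A)=\frac{|A\cap D|}a+\frac{|A\cap E_j|}N .$$

**Plain instance.** Every group in class $j$ has the function $\min(1,u_j)$. The block $D$ is $(r,0)$-robust, so $OPT\le2r$.

**Planted instance.** Choose $j^*\in[b]$ uniformly and write $u=u_{j^*}$. Form $C\subseteq D\cup E_{j^*}$ by taking each element independently with probability $\theta$, and let $H=C\cap E_{j^*}$. The groups in class $j^*$ receive the function
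$$f'(A)=\min\{1,\ u(A),\ 1-v+u(A\cap C)\},$$
and the other groups are unchanged. The function $f'$ is monotone submodular because it equals
$$\min\big\{1,\ u(A\cap C)+\min(1-v,\,u(A\setminus C))\big\}.$$

Call the planted instance *typical* if $|C\cap D|\le\rho r$ and $|H|\ge vN+r$. We have $\mathrm E|C\cap D|\le\rho r-\Delta r/2$ and $\mathrm E|H|\ge vN+r+\Delta N/2$. By Hoeffding's inequality, the instance is typical with probability $1-o(1)$.

**Lemma 5.** *A typical instance is feasible with $OPT\le vN+4r$. In it, any $S$ with $R_i(S,\rho r)\ge1-\alpha$ for a group $i$ of class $j^*$ satisfies $|S\cap H|\ge\Delta N$.*

*Proof.* Take $D$ together with $\lceil vN\rceil+r$ elements of $H$. After $r$ removals, at least $a$ elements of $D$ and at least $vN$ elements of $H$ remain. Every function then has value $1$, which proves the first claim.

For the second, remove $C\cap D$ from $S$. This gives
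$$1-\alpha\le f'\big(S\setminus(C\cap D)\big)\le1-v+|S\cap H|/N .\qquad∎$$

**Lemma 6.** *Run an algorithm making at most $e^{cr}$ queries on both instances with the same random bits. The outputs agree with probability $1-o(1)$. The output $S_0$ on the plain instance satisfies, for every $s\ge 0$,*
$$\Pr\big[\,|S_0|\le s\text{ and }|S_0\cap H|\ge\Delta N\,\big]\le\frac{\theta s}{b\Delta N}.$$

*Proof.* Fix $j^*$ and a set $A$. The two instances agree on $A$ if $u(A)=0$, so assume $u(A)>0$. Put $\sigma=\min(1,u(A))$ and $\tilde u=\sigma u/u(A)\le u$.

If the instances differ on $A$, then $1-v+u(A\cap C)<\sigma$. Since $\sigma\le1$, this implies
$$\tilde u(A\cap C)<\sigma-1+v\le\theta\sigma-\Delta .$$
The left side has mean $\theta\sigma$. Its weights are at most $1/a$ and sum to at most $1$, so their squares sum to at most $1/a$. Hoeffding's inequality bounds the probability of a difference by $e^{-2\Delta^2a}$.

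The run on the plain instance is independent of $(j^*,C)$. A union bound over its queries shows that the two runs differ with probability at most $e^{cr-2\Delta^2a}=o(1)$.

By the same independence, $\mathrm E\big[|S_0\cap H|\ \big|\ S_0\big]\le\theta|S_0|/b$. Markov's inequality gives the last claim. ∎

### A.2 Proof of Theorem 1

Divide the groups into $b=\lfloor m/\lceil\delta m\rceil\rfloor$ classes, each of size at least $\delta m$. Since $1\le\delta m\le m$, we have $b\ge1/(4\delta)$.

Take $N=\lceil k/\theta\rceil$, which is at least $10r/\Delta$. Then
$$vN+4r\le\theta N-6r\le k,$$
so the plain instance and all typical instances have $OPT\le k$.

The size bound in the theorem is
$$s=\frac{\Delta k}{8\beta^2\delta}\le\frac{b\Delta\theta N}{2\beta^2}.$$
Hence $\theta s/(b\Delta N)\le\theta^2/(2\beta^2)\le1/2$.

A successful output must serve some group of class $j^*$, because that class has at least $\delta m$ groups. By Lemmas 5 and 6, the probability that the planted instance is typical and the algorithm succeeds on it is at most $1/2+o(1)$. The claimed guarantee would make this probability at least $2/3-o(1)$, a contradiction. ∎

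### A.3 Proof of Theorem 2

Take $b=1$ and $N=n-r-a$. Since $n\ge r/c$, we have $N\ge10r/\Delta$ and $N\ge n/2$.

The plain instance has $OPT\le2r$. An algorithm with the claimed guarantee therefore satisfies $|S_0|\le2cn$ with probability at least $2/3$. By Lemmas 5 and 6, the probability that the planted instance is typical and the output on it is $(\rho r,\alpha)$-robust is at most
$$\frac13+\frac{2\theta cn}{\Delta N}+o(1)\le\frac13+\frac{4c}{\Delta}+o(1)\le\frac7{12}+o(1).$$
The guarantee would make this probability at least $2/3-o(1)$, a contradiction. ∎
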